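# On the acceleration of the augmented Lagrangian method with variable penalty matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan accelerated the augmented Lagrangian method (ALM) for linearly constrained convex programming with nondecreasing penalty matrices $H_k$. Their bound on the dual residual is $R_1^2/(k+1)^2$, where $R_j$ is the distance from the initial multiplier to an optimal one in the norm given by $H_j^{-1}$. We propose an accelerated ALM, with exactly solved subproblems, that admits arbitrary positive definite penalty matrices. If $H_j\succeq\theta_jH_{j-1}$ with $\theta_j\in[0,1]$ and $\theta_1=0$, its residual is at most $\sum_{j\le k}(1-\theta_j)R_j^2/(k+1)^2$. When later penalties are bounded below by prescribed multiples of earlier ones, and bounds on the $R_j$ are given, the infimum of its guarantees over its weights is exactly the minimax residual of deterministic methods in high dimension. For nondecreasing penalties, this minimax residual after $N$ subproblems has order $1/\sum_{j\le N}(N-j+1)R_j^{-2}$. A second method attains that order given only $N$, without information on the $R_j$.

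**Keywords.** Convex programming, augmented Lagrangian method, acceleration, variable metric, lower complexity bound.

## 1 Introduction

The augmented Lagrangian method (ALM) of Hestenes [9] and Powell [16] reduces a constrained problem to a sequence of penalized subproblems, and its speed depends on the penalty. We study this dependence when the penalty is a matrix that changes between iterations.

The problem under consideration is

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $f$ is convex, $\mathcal X$ is closed and convex, and $b\in\mathbb R^m$. Its Lagrange function and dual function are

$$L(x,\lambda)=f(x)-\lambda^T(Ax-b),\qquad d(\lambda)=\inf_{x\in\mathcal X}L(x,\lambda).$$

We assume that $L$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathbb R^m$, and we write $\|y\|_M^2=y^TMy$. Given $\lambda^k$ and a symmetric positive definite matrix $H_k$, one ALM iteration computes

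$$\begin{cases}\tilde x^k\in\operatorname{Argmin}\{L(x,\lambda^k)+\frac12\|Ax-b\|_{H_k}^2\mid x\in\mathcal X\},\\ r^k=A\tilde x^k-b,\qquad \tilde\lambda^k=\lambda^k-H_kr^k.\end{cases}\tag{1.2}$$

All subproblems are assumed solvable and are solved exactly. For an initial guess $\lambda^0$, set

$$v(\lambda)=d(\lambda^*)-d(\lambda),\qquad v_k=v(\tilde\lambda^k),\qquad R_j=\|\lambda^0-\lambda^*\|_{H_j^{-1}}.$$

He and Yuan [7, Theorem 3.6] proved that their accelerated ALM (AALM) satisfies

$$v_k\le\frac{R_1^2}{(k+1)^2}\qquad\text{if }H_1\preceq H_2\preceq\cdots.\tag{1.3}$$

This estimate gains nothing from growth of the penalties, and it does not apply if a penalty decreases in any direction.

For scalar penalties, the dimension-free rate of the dual residual is settled. ALM is a dual proximal point method [17], and AALM with a constant penalty is Güler's second method [6]. Barré, Taylor and Bach [2] analyzed its version with variable scalar steps. Jang, Das Gupta and Ryu [10] proved that version exactly optimal. Recent work gives $o(1/k^2)$ rates for other accelerated ALMs [8], dimension-dependent bounds for smooth minimization in a fixed metric [18], and adaptation to several smoothness norms [19].

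Less is known for variable matrices. In our notation, the variable metric analysis of [3] assumes $H_j\succeq\theta_jH_{j-1}$ with $\sum_j(\theta_j^{-1}-1)<\infty$, and such arguments pay the product $\prod_j\theta_j^{-1}$. The method of [5] rescales the metrics until they are monotone, and its bound need not tend to zero if the scale factors decay quickly. We know of no matching lower bound for variable matrices.

We improve (1.3) in three steps.

In Section 2 we remove the monotonicity assumption. If $H_j\succeq\theta_jH_{j-1}$ with $\theta_j\in[0,1]$ and $\theta_1=0$, an anchored version of AALM gives

$$v_k\le\frac{\sum_{j=1}^k(1-\theta_j)R_j^2}{(k+1)^2}.\tag{1.4}$$

Every sequence of penalties satisfies this hypothesis for some $\theta_j$. For $\theta_2=\theta_3=\cdots=1$, the method is AALM and (1.4) is (1.3).

In Section 3 we determine the exact minimax residual after $N$ subproblems under any conditions $H_j\succeq\rho_{ij}H_i$ for $i<j$ and $R_j\le\bar R_j$. The lower bound concerns deterministic methods and dimensions $m\ge(N+1)(N+2)$.

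In Section 4 we return to the nondecreasing penalties of [7]. A method that knows $N$, but nothing about $\lambda^*$, finds $p$ with

$$v(p)\le\frac{C}{\sum_{j=1}^N(N-j+1)R_j^{-2}},\tag{1.5}$$

where $C$ is an absolute constant. By Section 3, this order is optimal in the same model for every nonincreasing sequence of radii. The constant $C$ is large, and this method solves auxiliary convex programs, so (1.5) is a statement about the number of ALM subproblems. Section 5 contains our conclusions.

## 2 An accelerated ALM with arbitrary penalty matrices

In this section we modify AALM so that any change of the penalty is allowed. We begin with a standard property of (1.2). Write $L_k(\lambda)=L(\tilde x^k,\lambda)$ and $d_k=d(\tilde\lambda^k)$.

**Lemma 2.1.** *A point $x\in\mathcal X$ solves the subproblem in (1.2) if and only if it minimizes $L(\cdot,\lambda^k-H_k(Ax-b))$ over $\mathcal X$. Consequently $d_k=L_k(\tilde\lambda^k)$, and the affine function $L_k$ satisfies*

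$$L_k\ge d,\qquad L_k(\lambda^k)=d_k-\|r^k\|_{H_k}^2.\tag{2.1}$$

**Proof.** Up to a constant, the objective of the subproblem at $y$ is

$$L\big(y,\lambda^k-H_k(Ax-b)\big)+\tfrac12\|A(y-x)\|_{H_k}^2 .$$

This proves sufficiency. For necessity, take $y=x+\epsilon(x'-x)$ with $x'\in\mathcal X$, use convexity, divide by $\epsilon$, and let $\epsilon\downarrow0$. The remaining assertions follow from the definitions. $\square$

The method has an auxiliary point, which is pulled toward $\lambda^0$ when the metric changes. This device comes from dual averaging [15] and stabilized mirror descent [4]. We combine it with the step of [6, 7] and with primal averaging as in [14].

**An anchored accelerated ALM**

Step 0. Set $\tilde\lambda^0=\hat z^0=\lambda^0$, $t_0=0$ and $Q_0=0$.

Step k. Given $H_k$, choose $s_k>0$ and symmetric matrices $Q_k,D_k$ with

$$Q_k\succeq s_k^2H_k^{-1},\qquad D_k\succeq0,\qquad 0\preceq Q_k-D_k\preceq Q_{k-1}.\tag{2.2}$$

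Set

$$t_k=\tfrac12\Big(s_k+\sqrt{s_k^2+4t_{k-1}^2}\Big),\tag{2.3a}$$

$$z^k=\hat z^{k-1}+Q_k^{-1}D_k(\lambda^0-\hat z^{k-1}),\qquad \lambda^k=\Big(1-\frac{s_k}{t_k}\Big)\tilde\lambda^{k-1}+\frac{s_k}{t_k}z^k.\tag{2.3b}$$

Perform (1.2), and set

$$\hat z^k=z^k-2s_kt_kQ_k^{-1}r^k.\tag{2.3c}$$

The matrix $H_k$ may depend on all earlier iterations, and no later matrix is needed. From (2.3a) we have $t_1=s_1$ and

$$t_k^2-t_{k-1}^2=s_kt_k,\qquad 2t_k\ge s_1+\sum_{j=1}^ks_j.\tag{2.4}$$

Two lemmas prepare the main estimate.

**Lemma 2.2.** *For every $\lambda$,*

$$\|z^k-\lambda\|_{Q_k}^2\le\|\hat z^{k-1}-\lambda\|_{Q_{k-1}}^2+\|\lambda^0-\lambda\|_{D_k}^2.$$

**Proof.** The function $\lambda\mapsto\|\hat z^{k-1}-\lambda\|_{Q_k-D_k}^2+\|\lambda^0-\lambda\|_{D_k}^2$ is a nonnegative quadratic with Hessian $2Q_k$ and minimizer $z^k$. It is therefore at least $\|z^k-\lambda\|_{Q_k}^2$. Now use $Q_k-D_k\preceq Q_{k-1}$. $\square$

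**Lemma 2.3.** *For every $\lambda$, with $t_0^2d_0$ read as zero,*

$$4t_k^2d_k-4t_{k-1}^2d_{k-1}\ge4s_kt_kL_k(\lambda)+\|\hat z^k-\lambda\|_{Q_k}^2-\|z^k-\lambda\|_{Q_k}^2.$$

**Proof.** Apply the affine function $t_k^2L_k$ to the formula for $\lambda^k$ in (2.3b). By (2.1) and (2.4),

$$t_k^2d_k-t_k^2\|r^k\|_{H_k}^2\ge t_{k-1}^2d_{k-1}+s_kt_kL_k(\lambda)+s_kt_k(\lambda-z^k)^Tr^k.$$

Since $s_k^2Q_k^{-1}\preceq H_k$, (2.3c) gives

$$\|\hat z^k-\lambda\|_{Q_k}^2-\|z^k-\lambda\|_{Q_k}^2\le4s_kt_k(\lambda-z^k)^Tr^k+4t_k^2\|r^k\|_{H_k}^2.$$

Combining the two inequalities proves the lemma. $\square$

**Theorem 2.4.** *Let $H_1,H_2,\dots$ be arbitrary symmetric positive definite matrices. Put*

$$P_k=\sum_{j=1}^kD_j,\qquad \delta_k=\|\lambda^0-\lambda^*\|_{P_k},\qquad \bar x^k=\frac1{t_k^2}\sum_{j=1}^ks_jt_j\tilde x^j.$$

*Then, for every $k\ge1$,*

$$v_k\le\frac{\delta_k^2}{4t_k^2},\qquad \|A\bar x^k-b\|_{P_k^{-1}}\le\frac{\delta_k}{t_k^2},\qquad |f(\bar x^k)-f(x^*)|\le\frac{\delta_k(\delta_k/4+\|\lambda^*\|_{P_k})}{t_k^2}.\tag{2.5}$$

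**Proof.** By (2.2), $P_k\succeq D_1=Q_1\succ0$. By (2.4), $\bar x^k$ is a convex combination of points of $\mathcal X$. Summing the inequalities of Lemmas 2.2 and 2.3 and using convexity of $f$ gives

$$L(\bar x^k,\lambda)-d_k\le\frac{\|\lambda^0-\lambda\|_{P_k}^2}{4t_k^2}\qquad\text{for all }\lambda.\tag{2.6}$$

Take $\lambda=\lambda^*$. Since $d_k\le d(\lambda^*)=f(x^*)\le L(\bar x^k,\lambda^*)$, both $v_k$ and $L(\bar x^k,\lambda^*)-f(x^*)$ lie in $[0,\delta_k^2/(4t_k^2)]$.

Next put $\bar r=A\bar x^k-b$ and take $\lambda=\lambda^0-2t_k^2P_k^{-1}\bar r$ in (2.6). Then

$$t_k^2\|\bar r\|_{P_k^{-1}}^2\le d_k-L(\bar x^k,\lambda^0)\le(\lambda^0-\lambda^*)^T\bar r\le\delta_k\|\bar r\|_{P_k^{-1}},$$

which is the second bound. The third follows from $f(\bar x^k)=L(\bar x^k,\lambda^*)+(\lambda^*)^T\bar r$. $\square$

**Corollary 2.5.** *Suppose $H_j\succeq\theta_jH_{j-1}$ for $j\ge2$, with $\theta_j\ge0$, and put $\theta_1=s_0=0$. Choose $\omega_j\ge0$ such that $s_j^2=\theta_js_{j-1}^2+\omega_j>0$. With $Q_j=s_j^2H_j^{-1}$ and $D_j=\omega_jH_j^{-1}$,*

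$$v_k\le\frac{\sum_{j=1}^k\omega_jR_j^2}{4t_k^2}.\tag{2.7}$$

*In particular, if all $\theta_j\le1$, the choice $\omega_j=1-\theta_j$ gives (1.4).*

**Proof.** We have $Q_j-D_j=\theta_js_{j-1}^2H_j^{-1}\preceq Q_{j-1}$, so (2.2) holds and Theorem 2.4 applies. If $\omega_j=1-\theta_j$, then $s_j=1$ for all $j\ge1$, and $2t_k\ge k+1$. $\square$

For this last choice, no matrix inverse is needed:

$$z^k=\theta_k\hat z^{k-1}+(1-\theta_k)\lambda^0,\qquad \hat z^k=z^k+2t_k(\tilde\lambda^k-\lambda^k).$$

If $\theta_k=1$ for $k\ge2$, eliminating $z^k$ and $\hat z^k$ yields the AALM update

$$\lambda^{k+1}=\tilde\lambda^k+\frac{t_k-1}{t_{k+1}}(\tilde\lambda^k-\tilde\lambda^{k-1})+\frac{t_k}{t_{k+1}}(\tilde\lambda^k-\lambda^k).\tag{2.8}$$

*Remark 2.6.* The bound (1.4) is never worse than the product bound. Indeed, if $\Pi_j=\theta_2\cdots\theta_j>0$, then $R_j^2\le R_1^2/\Pi_j$, and telescoping gives $\sum_{j\le k}(1-\theta_j)R_j^2\le R_1^2/\Pi_k$. When the $R_j$ stay bounded, a factor exponential in $\sum_j(1-\theta_j)$ is replaced by a linear one.

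Growth of the penalties is also rewarded. For nondecreasing penalties, take $s_j=j^\alpha$ with $\alpha\ge1$. If $R_j^2=O(j^{-q})$ with $0\le q<2\alpha$, then (2.7) gives $v_k=O(k^{-2-q})$.

*Remark 2.7.* AALM itself can diverge without monotonicity. Consider $\min\{x^2/2\mid x=0\}$ with $\lambda^1=1$, and let $H_k=1/9$ for odd $k$ and $H_k=9$ for even $k$. Then $\tilde\lambda^k=\lambda^k/(1+H_k)$, and (2.8) becomes

$$\lambda^{k+1}=c_k\lambda^k-\frac{t_k-1}{t_{k+1}}\tilde\lambda^{k-1},\qquad c_k=\frac{1+(2t_k-1)/t_{k+1}}{1+H_k}-\frac{t_k}{t_{k+1}}.$$

Since $\frac12\le t_k/t_{k+1}\le1$, the odd coefficients $c_k$ are positive and the even ones are negative. Their limits are $1.7$ and $-0.7$. By induction, the signs of $\lambda^k$ are $+,+,-,-,\dots$, and the two terms in the recursion never cancel. Thus $|\lambda^{k+2}|\ge|c_kc_{k+1}||\lambda^k|$ with $|c_kc_{k+1}|\to1.19$, so $v_k$ grows exponentially.

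## 3 The complexity of ALM with variable penalty matrices

We now show that the estimates of Section 2 are optimal. From here on $\lambda^0=0$, which can be arranged by replacing $f$ with $L(\cdot,\lambda^0)$ and translating the multipliers.

Fix $N$, radii $\bar R_1,\dots,\bar R_N>0$, and numbers $\rho_{ij}\ge0$ such that

$$\rho_{jj}=1,\qquad \rho_{ij}=0\ \ (i>j),\qquad \rho_{il}\rho_{lj}\le\rho_{ij}.$$

We consider all problems and penalty sequences with

$$H_j\succeq\rho_{ij}H_i\quad(i<j\le N),\qquad R_j\le\bar R_j\quad(j\le N).\tag{3.1}$$

The condition $\rho_{il}\rho_{lj}\le\rho_{ij}$ loses no generality, because the matrix inequalities can be chained. For $i<j$, the choice $\rho_{ij}=1$ describes the setting of [7]. The choice $\rho_{ij}=\theta_{i+1}\cdots\theta_j$ describes Corollary 2.5, and $\rho_{ij}=0$ imposes no relation between the matrices.

A *deterministic method* chooses $\lambda^1,\dots,\lambda^N$ and an output $\lambda^{N+1}$, each as a function of the earlier subproblem solutions. It may know $f$, $A$, $b$, the radii and all the $H_j$ in advance, but it has no other access to $\mathcal X$. Let $\mathcal E_N$ be the infimum, over these methods, of the supremum of $v(\lambda^{N+1})$ under (3.1), over all dimensions.

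The analysis uses the convex cone

$$\mathcal K=\{(h,\zeta)\in\mathbb R_+^{N+1}\times\mathbb R_+^N\mid h_j\ge h_{j+1},\ \ h_j^2\le\zeta_j(h_j-h_{j+1})\ \ (j\le N)\}.$$

**Lemma 3.1.** *Write $\Sigma(\zeta)=\sum_{j=1}^N1/\zeta_j$.*

*(a) If $(h,\zeta)\in\mathcal K$ and $h_{N+1}>0$, then $\zeta>0$ and $h_{N+1}\le1/\Sigma(\zeta)$. Conversely, every $\zeta>0$ admits $h$ with $(h,\zeta)\in\mathcal K$ and $h_{N+1}=1/(4\Sigma(\zeta))$.*

*(b) For any $s_1,\dots,s_N>0$, with $t_j$ given by (2.3a), some $(h,\zeta)\in\mathcal K$ with positive entries satisfies $4t_N^2h_{N+1}=\sum_js_j^2\zeta_j$.*

**Proof.** (a) If $h_{N+1}>0$, all entries are positive. For positive entries, the constraints are equivalent to

$$\frac1{h_{j+1}}-\frac1{h_j}\ge\frac{h_j}{h_{j+1}\zeta_j}.$$

The right side is at least $1/\zeta_j$, and summation gives the upper bound. For the converse, take $1/h_j=2\Sigma(\zeta)+2\sum_{i<j}1/\zeta_i$. The left side then equals $2/\zeta_j$, while $h_j/h_{j+1}\le2$.

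(b) Set $h_1=1$, $h_{j+1}=(1-s_j/(2t_j))h_j$ and $\zeta_j=2t_jh_j/s_j$. These numbers are positive because $s_j\le t_j$, and $\zeta_j(h_j-h_{j+1})=h_j^2$. By (2.4),

$$t_j^2h_{j+1}-t_{j-1}^2h_j=\tfrac12s_jt_jh_j=\tfrac14s_j^2\zeta_j.$$

Sum over $j$. $\square$

The next lemma follows the resisting oracle principle [13], used for scalar proximal steps in [10]. We place each newly revealed direction in its own block, so that each penalty matrix can weight these directions separately.

**Lemma 3.2.** *Let $(h,\zeta)\in\mathcal K$ with $h_{N+1}>0$, and let $\zeta_{N+1}>0$. Split $\mathbb R^m$ into $N+1$ coordinate blocks, each of dimension at least $N+2$. Let $H_i^{-1}$ equal $c_{ij}I$ on block $j$, where $c_{ij}>0$ and $c_{ii}\ge1$. For every deterministic method, there is a linear program (1.1) with*

$$R_i^2=\sum_{j=1}^{N+1}c_{ij}\zeta_j\quad(i\le N),\qquad v(\lambda^{N+1})\ge h_{N+1}.$$

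**Proof.** Write $x=(y,\xi)\in\mathbb R^m\times\mathbb R$, and take $f(x)=\xi$, $Ax=y$ and $b=0$. Put $a_j=h_j/\sqrt{\zeta_j}$. For unit vectors $e_j$ in block $j$, to be selected below, define

$$x_0=0,\qquad x_j=(-a_je_j,-h_j),\qquad \mathcal X_k=\operatorname{conv}\{x_0,\dots,x_k\},\qquad \mathcal X=\mathcal X_{N+1}.$$

Then $L(x_j,\lambda)=-h_j+a_je_j^T\lambda$ for $j\ge1$. At $\lambda^*=\sum_j\sqrt{\zeta_j}\,e_j$, the Lagrange function vanishes on $\mathcal X$. Hence $(0,\lambda^*)$ is a saddle point, $d(\lambda^*)=0$, and the formula for $R_i$ holds. Each subproblem has a unique solution, because its objective is strictly convex in $y$ and $y$ determines $x\in\mathcal X$.

When the method chooses $\lambda^k$, for $k\le N+1$, select $e_k$ orthogonal to $\lambda^1,\dots,\lambda^k$. The block dimension permits this. For $k\le N$, return the solution $\tilde x^k$ of the subproblem over $\mathcal X_k$. We check that it also solves the subproblem over $\mathcal X$.

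There are $w_j\in[0,1]$ such that

$$\tilde\lambda^k=\lambda^k+\sum_{j\le k}w_ja_je_j/c_{kj}.$$

Thus $e_k^T\tilde\lambda^k\le a_k$, and $e_j^T\tilde\lambda^k=0$ for $j>k$. For such $j$, Lemma 2.1 on $\mathcal X_k$ gives

$$L(\tilde x^k,\tilde\lambda^k)\le L(x_k,\tilde\lambda^k)\le-h_k+a_k^2\le-h_{k+1}\le-h_j=L(x_j,\tilde\lambda^k).$$

So $\tilde x^k$ minimizes $L(\cdot,\tilde\lambda^k)$ on all of $\mathcal X$, and Lemma 2.1 shows that the answer is correct. Finally,

$$d(\lambda^{N+1})\le L(x_{N+1},\lambda^{N+1})=-h_{N+1}.\qquad\square$$

For $\omega\in\mathbb R_+^N$, define $s_j^2=\sum_{i\le j}\omega_i\rho_{ij}$. Call $\omega$ *admissible* if all $s_j$ are positive, and let $t_N(\omega)$ be given by (2.3a).

**Theorem 3.3.** *The minimax residual under (3.1) is*

$$\mathcal E_N=\inf_{\omega\text{ admissible}}\frac{\sum_i\omega_i\bar R_i^2}{4t_N(\omega)^2}=\sup\Big\{h_{N+1}\ \Big|\ (h,\zeta)\in\mathcal K,\ \sum_{j=1}^N\rho_{ij}\zeta_j\le\bar R_i^2\ \ (i\le N)\Big\}.\tag{3.2}$$

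*Each ratio in the infimum is guaranteed by the anchored method, without advance knowledge of the matrices. The lower bound holds with diagonal penalties in every dimension $m\ge(N+1)(N+2)$. For every admissible $\omega$, there are radii for which its ratio equals $\mathcal E_N$.*

**Proof.** Denote the infimum by $U$ and the supremum by $V$. Lemma 3.1(a) gives $0<V<\infty$.

First we show $\mathcal E_N\le U$. Choose $D_j=\omega_jH_j^{-1}$ and $Q_j=\sum_{i\le j}D_i$. By (3.1), $H_i^{-1}\succeq\rho_{ij}H_j^{-1}$, so $Q_j\succeq s_j^2H_j^{-1}$. Thus (2.2) holds, and Theorem 2.4 gives the required guarantee.

Next we show $V\le\mathcal E_N$. Take a feasible $(h,\zeta)$ with $h_{N+1}>0$, and multiply it by any factor in $(0,1)$, so that the radius constraints are strict. Put

$$\pi_i=\sum_{j=1}^N\rho_{ij}\ge1,\qquad \rho_{i,N+1}=0,\qquad \zeta_{N+1}=1,\qquad c_{ij}=\rho_{ij}+\epsilon\pi_i.$$

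The inequalities $\rho_{il}\rho_{lj}\le\rho_{ij}$ imply $\rho_{il}c_{lj}\le c_{ij}$. Hence the matrices in Lemma 3.2 satisfy $H_l\succeq\rho_{il}H_i$. For small $\epsilon>0$, that lemma also gives $R_i\le\bar R_i$. Its lower bound proves $V\le\mathcal E_N$.

It remains to show $U\le V$. The origin satisfies the radius constraints strictly. Lagrange duality therefore provides $\omega\ge0$ with

$$h_{N+1}-\sum_i\omega_i\Big(\sum_j\rho_{ij}\zeta_j-\bar R_i^2\Big)\le V\qquad\text{on }\mathcal K.$$

Since $\mathcal K$ is a cone, it follows that

$$\sum_i\omega_i\bar R_i^2\le V,\qquad h_{N+1}\le\sum_js_j^2\zeta_j\quad\text{on }\mathcal K.$$

Add $\epsilon>0$ to every $\omega_i$. The new vector $\omega'$ is admissible, and the second inequality persists. At the point supplied by Lemma 3.1(b), that inequality says $4t_N(\omega')^2\ge1$. Consequently $U\le V+\epsilon\sum_i\bar R_i^2$. Letting $\epsilon\downarrow0$ proves (3.2).

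For the last assertion, take the point of Lemma 3.1(b) and set $\bar R_i^2=\sum_j\rho_{ij}\zeta_j$. The ratio associated with $\omega$ is then $h_{N+1}$, which is at most $V=U$. $\square$

In particular, no deterministic method improves (2.7) by a constant factor for all radii. We give two explicit consequences, both in the dimensions of Theorem 3.3. The first shows that the extra terms in (1.4) are necessary even for slowly varying penalties.

**Corollary 3.4.** *Let $0<\theta\le1$. Under the conditions $\theta H_{j-1}\preceq H_j\preceq\theta^{-1}H_{j-1}$ and $R_j\le\bar R$, the minimax residual lies between*

$$\frac{\bar R^2(1+N(1-\theta))}{16N^2}\qquad\text{and}\qquad\frac{\bar R^2(1+N(1-\theta))}{(N+1)^2}.$$

**Proof.** The upper bound follows from (1.4). For the lower bound, use Lemma 3.2 with $c_{ij}=\theta^{|i-j|}$ and

$$\zeta_j=\tfrac12\bar R^2\max\{1/N,1-\theta\}\qquad(j\le N+1).$$

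The radii are at most $\bar R$, since $\sum_jc_{ij}\le\min\{N+1,2/(1-\theta)\}$. Lemma 3.1(a) supplies $h_{N+1}=\zeta_1/(4N)$, which is at least the stated lower bound. $\square$

**Corollary 3.5.** *For nondecreasing penalties and $\bar R_1\ge\cdots\ge\bar R_N>0$,*

$$\frac1{8S}\le\mathcal E_N\le\frac2S,\qquad S=\sum_{j=1}^N\frac{N-j+1}{\bar R_j^2}.$$

**Proof.** Reverse the indices by setting $\xi_\nu=\zeta_{N+1-\nu}$ and $y_\nu=\bar R_{N+1-\nu}^{-2}$. Then $y_\nu$ is nonincreasing and $S=\sum_\nu\nu y_\nu$. The radius constraints in (3.2) become $\sum_{\mu\le\nu}\xi_\mu\le1/y_\nu$.

For the upper bound we use the classical Hardy–Knopp argument. For feasible $\xi>0$, the Cauchy–Schwarz inequality gives

$$\nu y_\nu\le\frac4{\nu(\nu+1)^2}\sum_{\mu\le\nu}\frac{\mu^2}{\xi_\mu}\le2\Big(\frac1{\nu^2}-\frac1{(\nu+1)^2}\Big)\sum_{\mu\le\nu}\frac{\mu^2}{\xi_\mu}.$$

Summation yields $S\le2\Sigma(\zeta)$. Lemma 3.1(a) now gives $\mathcal E_N\le2/S$.

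For the lower bound, choose $1/\xi_\mu=\max_{\nu\ge\mu}\nu y_\nu$. This is feasible, since $\xi_\mu\le1/(\nu y_\nu)$ whenever $\mu\le\nu$. With $y_{N+1}=0$, we have $1/\xi_\mu\le\sum_{l\ge\mu}l(y_l-y_{l+1})$. Therefore

$$\Sigma(\zeta)\le\sum_ll^2(y_l-y_{l+1})=\sum_\nu(2\nu-1)y_\nu\le2S.$$

Apply Lemma 3.1(a) again. $\square$

*Remark 3.6.* Neither restarting AALM nor the scalar theory predicts this value. Take $\bar R_j=N-j+1$. The best single restart guarantees only order $1$ through (1.3). The rate for scalar penalties, $(\sum_j1/\bar R_j)^{-2}$, has order $1/\log^2N$. The true order for matrices is $1/\log N$.

## 4 An accelerated ALM without knowledge of the radii

The best weights in (3.2) depend on the ratios of the radii, whereas AALM needs no information about $\lambda^*$. In this section we attain the order in Corollary 3.5 without that information. We assume $\lambda^*\ne0$, since otherwise one iteration at $\lambda=0$ solves the dual problem.

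The main tool is a level procedure in the spirit of [11]. Each step either improves the dual value or produces a deep cut, an alternative also used in [1, 12]. The unknown gap is represented by one additional coordinate. A separate potential estimate for a level coordinate also appears in [18].

Consider $n$ consecutive iterations with $H_k\succeq G\succ0$, and write

$$\|u\|=\|u\|_{G^{-1}},\qquad |r|=\|r\|_G,\qquad R=\|\lambda^*\|.$$

Let $p$ be the best multiplier $\tilde\lambda^l$ found so far, including before this procedure, and let $\bar d=d(p)$. These values are available by Lemma 2.1. The first iteration of the procedure uses $\lambda=0$, and its residual is denoted by $r^\circ$. For each completed iteration $l$ of the procedure, define

$$\psi_l(u,\eta)=1+u^Tr^l+\eta(\bar d-L_l(0)),$$

using the current $\bar d$. Set

$$\mathcal C=\{(u,\eta)\mid\eta\ge0,\ \psi_l(u,\eta)\le0\text{ for all }l\},$$

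$$\phi(\eta)=\min\{\|u\|^2\mid(u,\eta)\in\mathcal C\},\qquad \sigma^2=\min_\eta\phi(\eta).$$

Here $\phi=+\infty$ on empty sections. The set $\mathcal C$ shrinks at every iteration, because cuts are added and $\bar d$ does not decrease.

By (2.1), the first cut implies

$$\|u\|\,|r^\circ|\ge1+\eta|r^\circ|^2\qquad\text{on }\mathcal C.\tag{4.1}$$

Also $L_l(\lambda^*)\ge d(\lambda^*)$. Hence, if $v=v(p)>0$, then $(\lambda^*,1)/v\in\mathcal C$. Together with (4.1), this gives

$$1/|r^\circ|\le\sigma\le R/v,\qquad R|r^\circ|\ge v+|r^\circ|^2.\tag{4.2}$$

If $\mathcal C$ is empty, then $p$ is optimal and we stop. Otherwise (4.1) shows that the convex function $\phi$ has compact sublevel sets. Let $u(\eta)$ denote the minimizer that defines $\phi(\eta)$.

**A level step with parameter $\kappa>0$**

Find the inter$[\eta_-,\eta_+]=\{\eta\mid\phi(\eta)\le\sigma^2+1/\kappa\}$. Let $(\bar u,\bar\eta)$ be the midpoint of $(u(\eta_-),\eta_-)$ and $(u(\eta_+),\eta_+)$. Perform (1.2) at

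$$\lambda^k=\frac{2p+\kappa\bar u}{2+\kappa\bar\eta},\tag{4.3}$$

and update $p$, $\bar d$ and $\mathcal C$.

**Lemma 4.1.** *Suppose that $M$ consecutive level steps use the same $\kappa$, increase $\bar d$ by at most $\Delta$, and end with $v(p)>0$. Then, with the final value of $\sigma$,*

$$M\le\frac{4\Delta}\kappa+24\kappa\sigma^2+24+12\log\frac R{|r^\circ|}.\tag{4.4}$$

**Proof.** The potential $Z=\int_0^\infty e^{-\kappa\phi(\eta)}d\eta$ never increases. Call a step *null* if it increases $\bar d$ by $\Delta_k\le\kappa/4$. At most $4\Delta/\kappa$ steps are not null. We show that each null step multiplies $Z$ by at most $e^{-1/12}$.

Let $\bar d^+$ be the best value after the step. With the old $p$, (4.3) gives

$$(2+\kappa\bar\eta)L_k(\lambda^k)=2L_k(p)+\kappa\big(\bar\eta L_k(0)-\bar u^Tr^k\big).$$

By (2.1), $L_k(\lambda^k)\le\bar d^+-|r^k|^2$ and $L_k(p)\ge\bar d^+-\Delta_k$. Thus the new cut of a null step satisfies

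$$\psi_k(\bar u,\bar\eta)\ge1+\frac2\kappa(|r^k|^2-\Delta_k)\ge\frac12+\frac{2|r^k|^2}\kappa\ge\frac{2|r^k|}{\sqrt\kappa}.\tag{4.5}$$

Let $I=[\eta_-,\eta_+]$, and let $\hat u(\eta)$ interpolate affinely between $u(\eta_-)$ and $u(\eta_+)$. The function $\eta\mapsto\psi_k(\hat u(\eta),\eta)$ is affine. It is therefore at least its midpoint value on one half $I'$ of $I$.

For $(w,\eta)$ in the old set $\mathcal C$, the projection inequality states that

$$\|w\|^2\ge\phi(\eta)+\|w-u(\eta)\|^2.\tag{4.6}$$

For $\eta\in I$, the point $(\hat u(\eta),\eta)$ lies in that set and $\|\hat u(\eta)\|^2\le\phi(\eta)+1/\kappa$. Hence $\|\hat u(\eta)-u(\eta)\|\le1/\sqrt\kappa$.

Now let $\eta\in I'$, and let $(w,\eta)$ belong to the new set. Since $\psi_k(w,\eta)\le0$, (4.5) forces $r^k\ne0$ and $\|w-\hat u(\eta)\|\ge2/\sqrt\kappa$. By the triangle inequality and (4.6), $\|w\|^2\ge\phi(\eta)+1/\kappa$. So $\kappa\phi$ increases by at least $1$ throughout $I'$.

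To estimate the mass of $I'$, consider $F=\kappa(\phi-\sigma^2)$ before the step. It is convex with minimum zero, and $I=\{F\le1\}$. The length of $\{F\le a\}$ is therefore at most $\max\{1,a\}\operatorname{len}(I)$. It follows that

$$\int e^{-F}\le\operatorname{len}(I)\int_0^\infty e^{-a}\max\{1,a\}\,da=(1+e^{-1})\operatorname{len}(I),\qquad \int_{I'}e^{-F}\ge\frac{\operatorname{len}(I)}{2e}.$$

The step thus removes at least the fraction $(1-e^{-1})/(2(e+1))>1/12$ of $Z$, as claimed.

Initially, (4.1) gives $\phi(\eta)\ge\eta^2|r^\circ|^2$, and so $Z\le1/(\sqrt\kappa|r^\circ|)$. At the end, take $(u,\eta)\in\mathcal C$ with $\|u\|=\sigma$. Since $L_l(\lambda^*)\ge\bar d$, the point $(u+\xi\lambda^*,\eta+\xi)$ lies in $\mathcal C$ for all $\xi\ge0$. Integration over $0\le\xi\le1/(\sqrt\kappa R)$ gives

$$Z\ge\frac{e^{-2\kappa\sigma^2-2}}{\sqrt\kappa R}.$$

Comparing the two bounds, we find at most $24\kappa\sigma^2+24+12\log(R/|r^\circ|)$ null steps. $\square$

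**The level procedure with budget $n$**

Step 0. Let $q$ be the largest integer with $2^{2q+1}\le n$. Put $M_i=2^{q+i}$ and $C_0=96\cdot4^6$. Perform (1.2) at $\lambda=0$, and denote the resulting $\sigma$ by $\sigma_0$.

Step i, for $1\le i\le q$. Perform $M_i$ level steps with $\kappa_i=M_i/(C_0\sigma_{i-1}^2)$, and denote the resulting $\sigma$ by $\sigma_i$.

The procedure uses at most $n$ subproblems. Any unused iterations are skipped.

**Lemma 4.2.** *There are absolute constants $n_0\ge10$ and $C_1$ with the following property. Let $n\ge n_0$, let $v$ be the final value of $v(p)$, and let $\Delta$ be the total increase of $\bar d$ during the level steps. Then*

$$\frac{n^2v^2}{R^2}\le C_1\Big(\Delta+\frac vn\Big).\tag{4.7}$$

**Proof.** If $v\le R^2/n^3$, the assertion is immediate. Otherwise (4.2) gives $|r^\circ|\le R$ and $R/|r^\circ|\le R^2/v<n^3$. Since $4^q>n/8$, we can choose $n_0$ so that

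$$24+12\log(R/|r^\circ|)\le24+36\log n\le M_1/4.$$

Put $J_i=M_{i+1}^2/\sigma_i^2$ for $0\le i\le q$. If $\sigma_i^2>4^6\sigma_{i-1}^2$, then $J_i\le4^{-5}J_{i-1}$. Otherwise $24\kappa_i\sigma_i^2\le M_i/4$, and (4.4) yields

$$\Delta\ge\frac{M_i\kappa_i}8=\frac{J_{i-1}}{8C_0}.$$

In this second case $J_i\le4J_{i-1}\le32C_0\Delta$, because $\sigma_i\ge\sigma_{i-1}$. By induction,

$$J_q\le\max\{32C_0\Delta,\ 4^{-5q}J_0\}.$$

By (4.2), $J_0\le4^{q+1}R^2<4^{q+1}n^3v$. Hence $4^{-5q}J_0\le4\cdot8^4v/n$. On the other hand, $M_{q+1}>n/4$ and $\sigma_q\le R/v$ imply $J_q\ge n^2v^2/(16R^2)$. This proves (4.7). $\square$

We now divide the $N$ iterations into blocks of geometrically decreasing length.

**A radius-free accelerated ALM**

Step 0. Set $N_0=N$ and $N_{i+1}=\lfloor N_i/2\rfloor$. For $N_i\ge1$, block $i$ starts at iteration $j_i=N-N_i+1$ and has length $\ell_i=N_i-N_{i+1}$.

Step 1. For each block in turn, run AALM from $\lambda^0$ for the first $\lceil\ell_i/2\rceil$ iterations. If $n=\lfloor\ell_i/2\rfloor\ge n_0$, use the remaining iterations for the level procedure with $G=H_{j_i}$. Otherwise skip them.

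Step 2. Return the best multiplier $p$ found in the whole run.

**Theorem 4.3.** *Let $H_1\preceq\cdots\preceq H_N$. For an absolute constant $C$, the radius-free method satisfies*

$$v(p)\le\frac C{\sum_{j=1}^N(N-j+1)R_j^{-2}}.$$

**Proof.** We may assume that the final residual $v(p)$ is positive. Let $w_i$ be the best residual after block $i$, and put $w_{-1}=+\infty$. The AALM run in block $i$ has at least $N_i/4$ iterations, so (1.3) gives

$$N_i^2/R_{j_i}^2\le16/w_i.\tag{4.8}$$

We claim that, for an absolute constant $C_2$,

$$\frac{N_i^2}{R_{j_i}^2}\le C_2\Big(\frac1{w_i}-\frac1{w_{i-1}}+\frac1{N_iw_i}\Big).\tag{4.9}$$

If the level procedure is not run, then $N_i\le4n_0+2$, and (4.8) implies (4.9). If $w_{i-1}\ge2w_i$, then $1/w_i\le2(1/w_i-1/w_{i-1})$, and (4.8) again suffices. In the remaining case, the level procedure has $n\ge N_i/5$ and

$$\Delta\le w_{i-1}-w_i\le2w_i^2\Big(\frac1{w_i}-\frac1{w_{i-1}}\Big).$$

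Dividing (4.7) by $w_i^2$ proves the claim.

Since $\sum_i1/N_i\le2$ and $w_i\ge v(p)$, summation of (4.9) yields

$$\sum_iN_i^2/R_{j_i}^2\le3C_2/v(p).$$

The radii $R_j$ are nonincreasing. Thus every block except the last contributes at most

$$N_i^2/R_{j_{i+1}}^2\le9N_{i+1}^2/R_{j_{i+1}}^2$$

to $\sum_j(N-j+1)R_j^{-2}$. The last block has $N_i=1$ and contributes $R_N^{-2}$. Therefore

$$\sum_{j=1}^N(N-j+1)R_j^{-2}\le10\sum_iN_i^2/R_{j_i}^2\le30C_2/v(p).\qquad\square$$

The denominator in Theorem 4.3 is at least $(N-j+1)^2/(2R_j^2)$ for every $j$. Up to an absolute constant, the theorem therefore contains (1.3) and its version for every restart time. A budget $N$ guarantees $v(p)\le\varepsilon$ whenever $\sum_{j\le N}(N-j+1)R_j^{-2}\ge C/\varepsilon$. By Corollary 3.5, no deterministic method can guarantee this in high dimension for all problems and nondecreasing penalties within these radii if the sum is below $1/(8\varepsilon)$.

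## 5 Conclusions

With exact subproblem solutions, ALM can be accelerated without a monotonicity assumption on its penalty matrices, at the cost displayed in (1.4). The weighted estimates determine the exact deterministic minimax residual in high dimension under (3.1). For nondecreasing penalties, the bound of He and Yuan improves to (1.5), whose order is optimal and can be attained without knowing the radii.

We have not shown that (1.5) can hold with a moderate constant in that radius-free form, or for all $N$ simultaneously. Inexact subproblems and lower bounds for randomized methods also remain to be studied.
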